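# Temporal difference learning with kernels along one trajectory: universal strong consistency and the exact range of stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel temporal difference algorithm of Barty, Roy and Strugarek for the cost-to-go function of a discounted Markov chain. Their convergence theorem requires independent draws, a bounded cost, and a bias inequality that the random iterates must satisfy at every step.

We remove these three requirements for a class of positive definite kernels, without changing the algorithm. The last iterate converges almost surely in $L^2$ for every invariant distribution and every square integrable cost. The data may come from one trajectory whose $\beta$-mixing coefficients are $O(\ell^{-r})$ for some $r>0$.

For Matérn kernels on $\mathbb R^D$, stepsizes $k^{-a}$ and bandwidths $k^{-b/D}$, this universal consistency holds if and only if $a>\frac12+\frac1{2(r+1)}$ and either $a+b<1$ or $(a,b)=(1,0)$. The convergence theorem extends to nonlinear contractions, and hence to Bermudan option pricing.

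**Keywords:** TD Learning, Universal Consistency, Variable Metric, Absolute Regularity, Optimal Stopping

## 1. Introduction

Temporal difference learning [Sutton, 1988] solves the Bellman equation of a Markov chain from observed transitions. On a continuous state space it is usually run in the span of finitely many functions, and its limit then solves only a projected equation [Tsitsiklis and Van Roy, 1997].

[Barty et al., 2005] avoid the projection error by adding one kernel at each step, with a shrinking bandwidth. Their Theorem 2.6 gives almost sure convergence to the true cost-to-go function, and their Theorem 3.2 treats general contractions. Both assume independent draws. Both also assume that smoothing the current Bellman residual changes it by an amount of the order of the kernel's mass. This is a hypothesis on the output of the algorithm, and it is not derived there from the data of the problem.

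The closest later work is [Berthier et al., 2022]. For a fixed kernel and a bounded cost, it gives rates in expectation for a regularized algorithm, under a source condition on the solution. Along a trajectory it also uses averaging, a projection step and uniform geometric ergodicity. [Koppel et al., 2021] prove almost sure convergence of a regularized gradient variant, with independent draws and a solution in the reproducing kernel Hilbert space. [Duan and Wainwright, 2022] analyze batch estimates from one path. [Wang, 2026] treats Q-learning along a uniformly ergodic trajectory, with convergence to the fixed point of a smoothed operator.

With discount zero, the algorithm is the regression estimate of [Révész, 1973], whose strong universal consistency for independent data is studied in [Györfi and Walk, 1997]. For a fixed kernel it is then a stochastic gradient method, for which [Lei et al., 2018] give last-iterate results. With a positive discount, the mean update is in general no longer a gradient.

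We prove that the last iterate of the unmodified algorithm converges almost surely. No regularity of the solution, the transitions or the invariant distribution is needed, and mixing may occur at any polynomial rate. We also determine exactly which power schedules have this property. We know of no earlier result of this generality, even for a fixed kernel.

Several ingredients are classical. Decreasing norms are used as in variable metric methods [Combettes and Vũ, 2013]. The decrease of the velocity along a monotone flow [Brézis, 1973] is a known route to last-iterate bounds [Gorbunov et al., 2022]. Dependence is handled by the coupling of [Berbee, 1979]. Rare large shocks are used to show sharpness of stepsize conditions, for independent noise, in [Nguyen et al., 2026]. The central new estimate is Lemma 3.2, which passes from the moving kernel norms to the $L^2$ error of the last iterate, with a constant independent of the spectrum of the kernels.

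Section 2 states the characterization and proves its necessity part. Section 3 proves a general convergence theorem and deduces sufficiency. Section 4 gives two applications.

## 2. Learning with positive definite kernels

Let $S$ be a Polish space and $\Pi$ a transition kernel on $S$ with an invariant probability $\pi$. We write $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the inner product and norm of $L^2(\pi)$. By Jensen's inequality, $\Pi$ has norm at most one on this space. For $\alpha\in[0,1)$ and $g\in L^2(\pi)$, the cost-to-go function is therefore well defined:
$$J^*=(I-\alpha\Pi)^{-1}g.$$

**Assumption 2.1.** Each observation $Z_k=(\xi_k,w_k)$, $k\ge1$, has law $\pi(dx)\Pi(x,dy)$.

Let $\beta(\ell)$ be the supremum over $n$ of the total variation distance between the joint law of $(Z_k)_{k\le n}$ and $(Z_k)_{k\ge n+\ell}$ and the product of their laws. Independent draws have $\beta(\ell)=0$ for $\ell\ge1$. The other main example is $Z_k=(X_k,X_{k+1})$ for a stationary trajectory $(X_k)$.

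**Algorithm 2.2** (Kernel TD(0), [Barty et al., 2005]). Start from $J_1=0$. At step $k\ge1$, with a stepsize $\gamma_k>0$, set
$$d_k=g(\xi_k)+\alpha J_k(w_k)-J_k(\xi_k),\qquad J_{k+1}=J_k+\gamma_kd_kK_k(\xi_k,\cdot).$$

Throughout, $K_k$ is continuous, symmetric and positive semidefinite, with $K_k(x,x)\le1$. A kernel and its integral operator on $L^2(\pi)$ are denoted by the same letter. Given normalizing constants $\varepsilon_k>0$, put
$$G_k=K_k/\varepsilon_k,\qquad \tau_k=\gamma_k\varepsilon_k,\qquad \kappa_k=\|K_k\|_{L^2(\pi)\to L^2(\pi)}\le1 .$$
Let $\mathcal H_k$ be the reproducing kernel Hilbert space of $G_k$, with norm $\|\cdot\|_k$. We write $G\preceq G'$ when $G'-G$ is a positive semidefinite kernel. This implies the same inequality between the operators.

**Remark 2.3** (Matérn kernels). On $S=\mathbb R^D$, let $\varphi$ have Fourier transform proportional to $(1+|\omega|^2)^{-\nu}$, with $\nu>D/2$ and $\varphi(0)=1$. It is positive, integrable and uniformly continuous, and it vanishes at infinity. An example is $e^{-|x|}$. For nonincreasing bandwidths $\sigma_k$, take
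$$K_k(x,y)=\varphi\big((x-y)/\sigma_k\big),\qquad \varepsilon_k=\sigma_k^D. \tag{2.1}$$
Comparing Fourier transforms gives
$$G_k\preceq G_{k+1}\preceq(\sigma_k/\sigma_{k+1})^{2\nu}G_k. \tag{2.2}$$

Each $\mathcal H_k$ is dense in $L^2(\pi)$. Indeed, if $f$ is orthogonal to it, then $\varphi(\cdot/\sigma_k)*(f\pi)=0$, and $f=0$ because $\hat\varphi$ has no zero. If $\pi$ has a bounded density, Young's inequality gives $\kappa_k=O(\varepsilon_k)$.

**Lemma 2.4.** *For $f\in\mathcal H_k$ and $s\in L^2(\pi)$, we have $G_ks\in\mathcal H_k$ and*
$$\langle f,G_ks\rangle_k=\langle f,s\rangle_\pi,\qquad \|G_ks\|_k^2\le\frac{\kappa_k}{\varepsilon_k}\|s\|_\pi^2,\qquad \|f\|_\pi^2\le\frac{\kappa_k}{\varepsilon_k}\|f\|_k^2,\qquad \|f\|_\infty^2\le\frac{\|f\|_k^2}{\varepsilon_k}.$$
*If $G_k\preceq G_{k+1}$, then $\mathcal H_k\subset\mathcal H_{k+1}$ and $\|f\|_{k+1}\le\|f\|_k$.*

**Proof:** The identity is the reproducing property integrated against $s\pi$. Taking $f=G_ks$ gives the first inequality. Taking $s=f$ and using Cauchy–Schwarz then gives the second. The third follows from $G_k(x,x)\le1/\varepsilon_k$. The last assertion is the inclusion theorem of [Aronszajn, 1950, Part I, §7]. □

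**Theorem 2.5.** *Fix $r>0$, $a>0$ and $b\ge0$. Run Algorithm 2.2 on $\mathbb R^D$ with the Matérn kernels (2.1), $\gamma_k=k^{-a}$ and $\varepsilon_k=k^{-b}$. The following are equivalent.*

*(i) For every $\alpha\in[0,1)$, every $\Pi$ with an invariant probability $\pi$, every $g\in L^2(\pi)$, and every sample satisfying Assumption 2.1 with $\beta(\ell)=O(\ell^{-r})$,*
$$\|J_k-J^*\|_\pi\to0\quad\text{almost surely.}$$

*(ii) The exponents satisfy*
$$a>\frac12+\frac1{2(r+1)},\qquad\text{and either}\quad a+b<1\quad\text{or}\quad(a,b)=(1,0).$$

**Proof:** Corollary 3.4 shows that (ii) implies (i). Here we give a counterexample for each way in which (ii) can fail.

**Case 1: $2a\le(r+2)/(r+1)$.** We take $\alpha=0$ and build a stationary chain with rare, long and costly episodes. For $j\ge j_0$ put
$$p_j=\frac1{j2^j},\qquad L_j=\big\lceil p_j^{-1/(r+1)}\big\rceil,\qquad R_j=j+\frac{2^{aj}}{L_j}.$$
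Choose $j_0$ so that $\sum_jp_jL_j<1$ and $L_j\le2^j$. The $L_j$ grow geometrically, $p_jL_j\asymp L_j^{-r}$, and $p_j2^{2aj}/L_j\le j^{-(r+2)/(r+1)}$. Hence
$$\sum_{j:L_j>\ell}p_jL_j=O(\ell^{-r}),\qquad \sum_jp_jL_jR_j^2<\infty. \tag{2.3}$$
Choose distinct nonzero points $x_{j,l}$, $1\le l\le L_j$, so close to $0$ that
$$\sup_y|K_k(y,x_{j,l})-K_k(y,0)|\le4^{-3\cdot2^j}\qquad\text{for }k\le3\cdot2^j. \tag{2.4}$$

Independently at each time $t\in\mathbb Z$, at most one episode starts. It has type $j$ with probability $p_j$, and is then active at times $t,\dots,t+L_j-1$. Set $X_t=0$ if no episode is active. Otherwise call *leader* the active episode that ends last, ties going to the most recent. Set $X_t=x_{j,l}$, where $j$ is the type of the leader and $l$ its remaining lifetime.

The state $X_{t+1}$ is a function of $X_t$ and of the draw at time $t+1$. So $(X_t)$ is a stationary Markov chain, and its law satisfies $\pi(\{0\})>0$ and $\pi(\{x_{j,l}\})\le p_j$. Let $g(x_{j,l})=R_j$ and $g=0$ elsewhere. By (2.3), $g\in L^2(\pi)$.

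Also by (2.3), the probability that an episode started by time $t$ is active at time $t+\ell$ is $O(\ell^{-r})$. Outside this event, $(X_s)_{s\ge t+\ell}$ agrees with the process built from the draws after $t$, which is independent of the past. Thus $Z_k=(X_k,X_{k+1})$ has $\beta(\ell)=O(\ell^{-r})$.

The events "a type $j$ episode starts in $[2^j,2^{j+1})$" are independent, with probabilities of order $1/j$. Almost surely infinitely many occur. If such an episode fails to lead during its first $\lceil L_j/2\rceil$ steps, another episode, started by the last of these steps, is still active $\lfloor L_j/2\rfloor$ steps later. The probability that this happens to some type $j$ episode starting in $[2^j,2^{j+1})$ is $O(2^jp_jL_j^{-r})$, which is summable. So almost surely, for infinitely many $j$, the chain spends $\lceil L_j/2\rceil$ consecutive times of $[2^j,3\cdot2^j)$ among the points $x_{j,l}$.

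The sums $s_k=\sum_{l<k}\gamma_l|d_l|$ satisfy $\|J_k\|_\infty\le s_k$ and $s_{k+1}\le2s_k+g(X_k)$. By Borel–Cantelli, $g(X_k)\le k$ eventually, so $s_k=O(2^k)$ almost surely. Then (2.4) shows that $J_k(x_{j,l})-J_k(0)\to0$ as $j\to\infty$, uniformly in $l$ and in $k\le3\cdot2^j$.

On the event $\|J_k-g\|_\pi\to0$ we have $J_k(0)\to0$. During each of the runs above, with $j$ large, it follows that $d_k\ge R_j/2$, while $K_k(X_k,0)\ge1/2$. So over the run $J_k(0)$ increases by at least
$$\tfrac18L_jR_j(3\cdot2^j)^{-a}\ge3^{-a}/8.$$
This contradicts $J_k(0)\to0$. Convergence therefore has probability zero.

In the two remaining cases the draws are independent. The mean $\bar J_k=\mathbb E[J_k]$ then satisfies
$$\bar J_1=0,\qquad\bar J_{k+1}=\bar J_k+\tau_kG_k(g+\alpha\Pi\bar J_k-\bar J_k). \tag{2.5}$$
Write $\bar J_k=P_kg$, where $P_k$ is a bounded linear operator on $L^2(\pi)$.

**Case 2: $a+b>1$.** Take $\alpha=0$ and $\pi$ uniform on a cube. The operators $G_k$ are compact and uniformly bounded, and $\sum\tau_k<\infty$. So $P_k$ converges in norm to a compact operator, and there is a $g$ with $\bar J_k\not\to g=J^*$.

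Expanding the square in Algorithm 2.2 gives
$$\mathbb E\|J_{k+1}\|_\pi^2\le(1+C\tau_k)\,\mathbb E\|J_k\|_\pi^2+C\tau_k.$$
These moments are thus bounded. By uniform integrability, almost sure convergence to $g$ would imply $\bar J_k\to g$, which is false.

**Case 3: $a+b=1$ and $b>0$.** Now $\tau_k=1/k$. Fix $\alpha<1$ with $\vartheta:=\sqrt5\,\alpha^2/2>1$. We construct $\Pi$, and $\pi$ with a bounded density, such that $\sup_k\|P_k\|=\infty$.

*A finite model.* Let $\Xi=\{0,\dots,2N\}\times\{0,1\}^N$, and call the first coordinate the layer. Put $Qv(i,\omega)=v(i-1,\omega)$, with $i-1$ taken modulo $2N+1$. Let $g$ be the indicator of $(0,(1,\dots,1))$.

Consider times $0=t_0<\dots<t_M$ and successively finer partitions $\mathcal P_1,\dots,\mathcal P_M$ of $\Xi$, repetitions being allowed. Let $E_m$ average over the cells of $\mathcal P_m$, and let $c_m$ be a positive rate function, constant on these cells. Define
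$$v(0)=0,\qquad \dot v=c_mE_m(g+\alpha Qv-v)\quad\text{on }(t_{m-1},t_m). \tag{2.6}$$
Take the rate very large on some cells of one layer and very small elsewhere. One stage then approximates, as closely as desired, the following *update*: on these cells, replace $v$ by the cell average of $g+\alpha Qv$.

Initially, split the even layers into singletons, and layer $2n-1$ into pairs differing only in $\omega_n$. Update layer $0$. Then, for $n=1,\dots,N$:

1. update layer $2n-1$;
2. update the points of layer $2n$ with $\omega_n=0$;
3. split layer $2n-1$ into singletons and update it;
4. update the points of layer $2n$ with $\omega_n=1$.

By induction, before round $n$ layer $2n-2$ carries $\mathbf 1_{\omega_n=1}F$, with $F$ independent of $\omega_n$. After the round, layer $2n$ carries $\alpha^2(\mathbf 1_{\omega_n=1}+\frac12\mathbf 1_{\omega_n=0})F$. Its Euclidean norm is $\vartheta$ times larger.

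So some system (2.6) has $|v(t_M)|\ge\frac12\vartheta^N|g|$, with $\mathcal P_M$ made of singletons. Multiplying the rates of a stage by a constant and dividing its duration by the same constant does not change the result. We may therefore assume $c_1\le\dots\le c_M$ pointwise.

*Realization in $\mathbb R^D$.* Let $T$ be large and $\ell_m=e^{-bTt_m/D}$. Constants in this step may depend on the finite model, but not on $T$.

Give the cells $B\in\mathcal P_1$ disjoint intervals of lengths $|B|/c_1(B)$, called intervals of level 1. For $m<M$, cut each level $m$ interval of a cell $B\in\mathcal P_m$ into equal pieces of length $\asymp\ell_m$. Inside each piece, give the cells $B'\in\mathcal P_{m+1}$ contained in $B$ disjoint intervals of level $m+1$, of relative lengths
$$\frac{|B'|}{|B|}\,\frac{c_m(B)}{c_{m+1}(B')}.$$
These fractions sum to at most one. Intervals of level $m$ have length $\asymp\ell_{m-1}$. Multiply all intervals by $[0,1]^{D-1}$ to obtain boxes.

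Let $\pi_T$ have density $c_M(z)/(T\int\varphi)$ on the level $M$ boxes of $z\in\Xi$, and call $z$ the label of their points. By downward induction on $m$, each level $m$ box of a cell $B$, and each of its pieces, has mean density $c_m(B)/(T\int\varphi)$, with its mass shared equally among the labels in $B$. In particular all labels have the same mass.

From a point labeled $(i,\omega)$, let $\Pi$ draw a point from $\pi_T$ conditioned on the label $(i-1,\omega)$. Then $\Pi$ preserves $\pi_T$ and acts as $Q$ on functions of the label. The density is $O(1/T)$, so the operators $TG_k$ are uniformly bounded on $L^2(\pi_T)$ and on bounded functions.

We claim that, for each nonzero function $f$ of the label,
$$\|TG_kf-c_mE_mf\|_{\pi_T}\big/\|f\|_{\pi_T}\to0\qquad(T\to\infty), \tag{2.7}$$
uniformly for $(\log k)/T$ in a compact subset of $(t_{m-1},t_m)$.

In this range, $\ell_m/\sigma_k\to0$ and $\sigma_k/\ell_{m-1}\to0$. Fix $R$, and let $x$ lie at distance more than $R\sigma_k$ from the boundary of its level $m$ box. The points with $|y-x|>R\sigma_k$ contribute $O(\int_{|u|>R}\varphi)$ to $TG_kf(x)$. The rest is a Riemann sum over pieces of width $o(\sigma_k)$. By uniform continuity of $\varphi$, it equals $c_mE_mf(x)+O(\int_{|u|>R}\varphi)+o(1)$. The excluded points $x$ carry a fraction $O(R\sigma_k/\ell_{m-1})$ of the mass. Letting $T\to\infty$ and then $R\to\infty$ proves (2.7).

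Thus (2.5) is an Euler scheme for (2.6), with steps $1/(kT)$, time $(\log k+O(1))/T$ at iteration $k$, and uniformly bounded Lipschitz constants. Measure errors relative to $\|g\|_{\pi_T}$. The solution of (2.6) stays in the finite dimensional space of label functions. By (2.7), the consistency error along it tends to zero away from the times $t_m$, and it is bounded near them. The discrete Gronwall inequality gives, for large $T$,
$$\|\bar J_k\|_{\pi_T}\ge\tfrac14\vartheta^N\|g\|_{\pi_T}\qquad\text{at }k=\lfloor e^{Tt_M}\rfloor. \tag{2.8}$$

*Assembling the models.* For each $N\ge1$, choose $T$ so that (2.8) holds, at a time $k_N$, and so that $\pi_T$ has density at most $1$ and mass at most $2^{-N-1}$. Translate these measures far apart. Put the remaining mass uniformly on one more unit cube, on which $\Pi$ is the identity.

Suppose component $N$ is at distance at least $\delta_N$ from all the others. Decoupling it changes each $K_k$ by at most $\sup_{|x|\ge\delta_N}\varphi(x)$ in operator norm. For $\delta_N$ large enough, depending only on $k_N$, this changes $P_{k_N}$ by at most $1$. Hence $\|P_{k_N}\|\ge\frac14\vartheta^N-1$. By the uniform boundedness principle, some $g\in L^2(\pi)$ has $\sup_k\|\bar J_k\|_\pi=\infty$.

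It remains to pass from the mean to the iterates. With $\Delta_k=J_k-\bar J_k$, Lemma 2.4 gives
$$\mathbb E\|\Delta_{k+1}\|_{k+1}^2\le\mathbb E\|\Delta_k\|_k^2-2(1-\alpha)\tau_k\mathbb E\|\Delta_k\|_\pi^2+C\gamma_k\tau_k\big(1+\|\bar J_k\|_\pi^2+\mathbb E\|\Delta_k\|_\pi^2\big).$$
Here $\gamma_k\to0$, $\sum\gamma_k\tau_k<\infty$ and $\kappa_k=O(\varepsilon_k)$. Therefore $\mathbb E\|\Delta_n\|_\pi^2=o(\max_{k\le n}\|\bar J_k\|_\pi^2)$. Along the record times of $\|\bar J_n\|_\pi$, we get $\|J_n\|_\pi\to\infty$ in probability. So $\limsup_n\|J_n\|_\pi=\infty$ almost surely. □

**Remark 2.6** (The bias hypothesis). In our notation, hypothesis (2.7a) of [Barty et al., 2005] is
$$\|G_ks-s\|_\pi\le b_1\varepsilon_k(1+\|s\|_\pi)\qquad\text{for }s=g+\alpha\Pi J_k-J_k.$$
The operator $G_k$ is compact. In infinite dimension this inequality therefore cannot hold for all $s$ once $b_1\varepsilon_k<1$, and checking it requires information on the random residuals. Nor can it simply be deleted when $g$ is only square integrable: Case 3 has independent draws and a bounded density, and it satisfies their three stepsize conditions.

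## 3. Variable metric analysis

Let $\mathcal U$ be a finite dimensional Euclidean space. Functions now take values in $\mathcal U$, and Lemma 2.4 applies coordinatewise. In this section, invariance of $\pi$ may be weakened to $\pi\Pi\le c\pi$ for some constant $c$.

Let $h:S\times S\times\mathcal U\to\mathcal U$ be measurable and $L$-Lipschitz in its last argument, with $\mathbb E|h(\xi_1,w_1,0)|^2<\infty$. We seek a fixed point of
$$H(u)(x)=\int_Sh(x,y,u(y))\,\Pi(x,dy).$$
For $z=(x,y)$, put $d(u,z)=h(x,y,u(y))-u(x)$.

**Algorithm 3.1.** Start from $u_1=0$. At step $k\ge1$, set
$$d_k=d(u_k,Z_k),\qquad u_{k+1}=u_k+\gamma_kK_k(\xi_k,\cdot)\,d_k .$$

Algorithm 2.2 is the case $h(x,y,z)=g(x)+\alpha z$. Suppose that $H$ is an $\alpha$-contraction of $L^2(\pi)$, with fixed point $u^*$. Put $A(u)=u-H(u)$ and $\mu=1-\alpha$. Then
$$\langle A(u)-A(v),u-v\rangle_\pi\ge\mu\|u-v\|_\pi^2,\qquad\|A(u)-A(v)\|_\pi\le2\|u-v\|_\pi. \tag{3.1}$$
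We first treat the recursion without noise.

**Lemma 3.2.** *Assume (3.1), and let $m<n$. Suppose that $8\gamma_k\le\mu$ for $m\le k<n$. Suppose also that $G_k\preceq G_{k+1}\preceq\lambda_kG_k$ for $m\le k<n-1$, where $\lambda_k\ge1$ and $\prod\lambda_k\le\Lambda$. For $v_m,f\in\mathcal H_m$, define*
$$v_{k+1}=v_k-\tau_kG_kA(v_k),\qquad t=\sum_{k=m}^{n-1}\tau_k,\qquad R=\|v_m-f\|_m^2+\frac{8t}\mu\|f-u^*\|_\pi^2.$$
*Then*
$$\|v_n-f\|_{n-1}^2\le R,\qquad\|v_n-u^*\|_\pi^2\le\frac{5\sqrt\Lambda}{\mu^2}\,\frac Rt. \tag{3.2}$$
*In particular, the choice $f=v_m$ gives $\|v_n-u^*\|_\pi\le C\|v_m-u^*\|_\pi$, with $C$ depending only on $\mu$ and $\Lambda$.*

**Proof:** Put $s_k=A(v_k)$, $e_k=\|v_k-u^*\|_\pi$, $\delta=\|f-u^*\|_\pi$, and
$$q_k=\langle s_k,G_ks_k\rangle_\pi,\qquad q_k'=\langle s_{k+1},G_ks_{k+1}\rangle_\pi.$$
By (3.1),
$$\langle s_k,v_k-f\rangle_\pi\ge\mu e_k^2-2\delta e_k. \tag{3.3}$$
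The operator $\tau_kG_k$ has norm at most $\mu/8$, so $\tau_kq_k\le\mu e_k^2/2$. Using $4\delta e_k\le\mu e_k^2/2+8\delta^2/\mu$, we get
$$\begin{aligned}\|v_{k+1}-f\|_k^2&=\|v_k-f\|_k^2-2\tau_k\langle s_k,v_k-f\rangle_\pi+\tau_k^2q_k\\&\le\|v_k-f\|_k^2-\mu\tau_ke_k^2+8\tau_k\delta^2/\mu.\end{aligned}$$
The norms decrease with $k$, so summation gives
$$\|v_n-f\|_{n-1}^2+\mu\sum_{k=m}^{n-1}\tau_ke_k^2\le R. \tag{3.4}$$

Next, apply (3.1) to $v_{k+1}-v_k=-\tau_kG_ks_k$:
$$\begin{aligned}q_k'&=q_k+2\langle s_{k+1}-s_k,G_ks_k\rangle_\pi+\langle s_{k+1}-s_k,G_k(s_{k+1}-s_k)\rangle_\pi\\&\le q_k-2\mu\tau_k\|G_ks_k\|_\pi^2+\tfrac\mu2\tau_k\|G_ks_k\|_\pi^2\\&\le q_k-\mu\tau_k\|G_ks_k\|_\pi^2 .\end{aligned}$$
Also $q_k\le2e_k\|G_ks_k\|_\pi$, and $q_{k+1}\le\lambda_kq_k'$ for $k<n-1$. If $q_{n-1}'>0$, then $q_k$, $q'_k$ and $e_k$ are positive for all $m\le k<n$, and
$$\frac1{q_k'}\ge\frac1{q_k}+\frac{\mu\tau_k}{4e_k^2}.$$
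Iterating, then using Cauchy–Schwarz and (3.4), we obtain
$$\frac1{q_{n-1}'}\ge\frac\mu{4\Lambda}\sum_{k=m}^{n-1}\frac{\tau_k}{e_k^2}\ge\frac{\mu t^2}{4\Lambda\sum_k\tau_ke_k^2}\ge\frac{\mu^2t^2}{4\Lambda R}.$$
So $q'_{n-1}\le4\Lambda R/(\mu t)^2$, and this also holds when $q'_{n-1}=0$. By (3.3), Lemma 2.4 and (3.4),
$$\mu e_n^2-2\delta e_n\le\langle G_{n-1}s_n,v_n-f\rangle_{n-1}\le\sqrt{q_{n-1}'R}\le\frac{2\sqrt\Lambda\,R}{\mu t}.$$
The bounds $2\delta e_n\le\mu e_n^2/2+2\delta^2/\mu$ and $\delta^2\le\mu R/(8t)$ now give (3.2). □

The next theorem uses two unrelated partitions of time. *Epochs* control the variation of the kernels, and *blocks* control the dependence of the sample.

**Theorem 3.3.** *Suppose that Assumption 2.1 and the following conditions hold.*

*(i) $H$ is an $\alpha$-contraction of $L^2(\pi)$, with $\alpha<1$ and fixed point $u^*$.*

*(ii) $G_k\preceq G_{k+1}$ for all $k$, and $\bigcup_k\mathcal H_k$ is dense in $L^2(\pi)$.*

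*(iii) There are epochs $I_j=[n_j,n_{j+1})$ and constants $\theta>1$, $\Lambda\ge1$ such that $\sum_{k\in I_j}\gamma_k\varepsilon_k\asymp\theta^j$. Whenever $k$ and $k+1$ lie in one epoch, $G_{k+1}\preceq\lambda_kG_k$, and the product of these $\lambda_k\ge1$ over the epoch is at most $\Lambda$.*

*(iv) The positive integers split into consecutive finite intervals $B_1,B_2,\dots$ such that, with $\Gamma_i=\sum_{k\in B_i}\gamma_k$ and $\bar\kappa_i=\max_{k\in B_i}\kappa_k$,*
$$\Gamma_i\to0,\qquad\sum_{i\ge2}\bar\kappa_i(\Gamma_{i-1}+\Gamma_i)^2<\infty,\qquad\sum_i\beta(|B_i|)<\infty.$$

*Then the iterates of Algorithm 3.1 satisfy $\|u_k-u^*\|_\pi\to0$ almost surely.*

**Proof:** On each epoch we compare the iterates with the noiseless recursion. Since they are not yet known to be bounded, errors are measured relative to a running maximum.

The letter $C$ denotes deterministic constants, and finitely many initial blocks and epochs are discarded when needed. For deterministic bounded measurable $u,u',f$, the hypotheses on $h$ give
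$$\mathbb E|d(u,Z_k)|^2\le C(1+\|u-u^*\|_\pi)^2,\qquad\mathbb E[f(\xi_k)\cdot d(u,Z_k)]=-\langle f,A(u)\rangle_\pi, \tag{3.5}$$
$$|d(u,z)-d(u',z)|\le(1+L)\|u-u'\|_\infty. \tag{3.6}$$

*Step 1: coupling.* We use Berbee's lemma ([Berbee, 1979]; see [Rio, 2017, Lemma 5.1]). Let $X,Y$ take values in Polish spaces, and let $U$ be uniform on $[0,1]$ and independent of $(X,Y)$. Then some measurable function $Y^*$ of $(X,Y,U)$ has the law of $Y$, is independent of $X$, and differs from $Y$ with probability equal to the $\beta$-coefficient of $(X,Y)$.

Apply this to $Y=(Z_k)_{k\in B_i}$, with $X$ the observations in the first $i-2$ blocks and with independent variables $U_i$. Let $\mathcal F_i$ be generated by the first $i$ blocks and $U_1,\dots,U_i$. The copy of block $i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-2}$. It differs from the original with probability at most $\beta(|B_{i-1}|)$.

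By (iv), almost surely only finitely many blocks differ. So the sample coincides with one of the countably many samples that use the original blocks up to some index $i_0$ and the copies afterwards. It suffices to treat each of these. We therefore assume that block $i$ is $\mathcal F_i$-measurable for all $i$, and independent of $\mathcal F_{i-2}$ for $i>i_0$. We enlarge $i_0\ge2$ so that $(1+L)\Gamma_i\le1/4$ for $i>i_0$.

*Step 2: movement within a block.* Let $k_i=\min B_i$ and
$$Y_i=\sum_{k\in B_i}\gamma_k|d_k|,\qquad M_k=1+Y_{i_0}+\max_{l\le k}\|u_l-u^*\|_\pi,\qquad N_i=M_{k_{i-1}}.$$
The function $u_{k_{i-1}}$ is $\mathcal F_{i-2}$-measurable, and so is $N_i$ when $i\ge i_0+2$.

For $k\in B_i$ we have $\|u_k-u_{k_{i-1}}\|_\infty\le Y_{i-1}+Y_i$. By (3.6),
$$Y_i\le\sum_{k\in B_i}\gamma_k|d(u_{k_{i-1}},Z_k)|+(1+L)\Gamma_i(Y_{i-1}+Y_i).$$
Put $y_i=(\mathbb E[Y_i^2/N_i^2])^{1/2}$, so that $y_{i_0}\le1$. For $i>i_0$, independence, (3.5) and $N_{i-1}\le N_i$ give
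$$y_i\le C\Gamma_i+2(1+L)\Gamma_iy_{i-1}.$$
Hence $(y_i)$ is bounded, and then $y_i\le C\Gamma_i$.

On epoch $j$, let $(v_k)_{n_j\le k\le n_{j+1}}$ follow the recursion of Lemma 3.2 from $v_{n_j}=u_{n_j}\in\mathcal H_{n_j}$. Put $\Delta_k=u_k-v_k$. The last assertion of that lemma gives
$$\|A(v_k)\|_\pi+\|\Delta_k\|_\pi\le CM_k. \tag{3.7}$$

For $k\in I_j\cap B_i$, let $k^\circ=\max(k_{i-1},n_j)$. The functions $v_{k^\circ}$ and $\Delta_{k^\circ}$ are always those of the epoch of $k$. If $k^\circ=n_j$, then $\Delta_{k^\circ}=0$. Otherwise $k^\circ=k_{i-1}$, and $u_{k^\circ}$ and $v_{k^\circ}$ are $\mathcal F_{i-2}$-measurable. In both cases $\Delta_{k^\circ}$ is $\mathcal F_{i-2}$-measurable and $\|\Delta_{k^\circ}\|_\pi\le CN_i$. Therefore
$$W_i=\Gamma_{i-1}+\Gamma_i+\frac1{N_i}\Big(Y_{i-1}+Y_i+\sum_{k\in B_i}\gamma_k|\Delta_{k^\circ}(\xi_k)|\Big)$$
satisfies $\mathbb E[W_i^2]\le C(\Gamma_{i-1}+\Gamma_i)^2$. By (iv),
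$$\sum_i\bar\kappa_iW_i^2<\infty\quad\text{almost surely.} \tag{3.8}$$
Since $\|v_{l+1}-v_l\|_\infty\le\gamma_l\|A(v_l)\|_\pi$, we also have
$$\|u_k-u_{k^\circ}\|_\infty+\|v_k-v_{k^\circ}\|_\infty\le CW_iM_k\qquad(k\in B_i). \tag{3.9}$$

*Step 3: an energy inequality.* Put $\rho_j=\kappa_{n_j}/\varepsilon_{n_j}$, the operator norm of $G_{n_j}$. By (ii), this sequence is nondecreasing and eventually positive. By (ii) and (iii),
$$\rho_j\le\kappa_k/\varepsilon_k\le\Lambda\rho_j\qquad(k\in I_j). \tag{3.10}$$
For $k\in I_j\cap B_i$, we have $\Delta_{k+1}=\Delta_k+\tau_k\big(G_k(\xi_k,\cdot)d_k+G_kA(v_k)\big)$. Lemma 2.4 and (3.7) give
$$\|\Delta_{k+1}\|_k^2\le\|\Delta_k\|_k^2+2\tau_k\Big[\Delta_k(\xi_k)\cdot d(u_k,Z_k)+\langle\Delta_k,A(v_k)\rangle_\pi\Big]+C\gamma_k^2\varepsilon_k(|d_k|+M_k)^2 .$$

In the bracket, replace $u_k,v_k,\Delta_k$ by $u_{k^\circ},v_{k^\circ},\Delta_{k^\circ}$. By (3.1), (3.6), (3.7) and (3.9), this changes it by at most
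$$CW_iM_k\big(|d_k|+|\Delta_{k^\circ}(\xi_k)|+M_k\big).$$
By monotonicity of $A$, the new bracket is at most
$$m_k=\Delta_{k^\circ}(\xi_k)\cdot d(u_{k^\circ},Z_k)+\langle\Delta_{k^\circ},A(u_{k^\circ})\rangle_\pi .$$
Multiply by $\rho_j$, use $\rho_j\varepsilon_k\le\bar\kappa_i$, and sum block by block. Let $i(j)$ index the block containing $n_j$. For $n_j<n\le n_{j+1}$ we obtain
$$\rho_j\|\Delta_n\|_{n-1}^2\le2\sum_{k=n_j}^{n-1}\rho_j\tau_km_k+CM_n^2\sum_{i\ge i(j)}\bar\kappa_iW_i^2. \tag{3.11}$$

*Step 4: the centered terms.* For $k\in I_j\cap B_i$, let $\chi_k$ be the indicator of the $\mathcal F_{i-2}$-measurable event $\{\rho_j\|\Delta_{k^\circ}\|_{k^\circ}^2\le N_i^2\}$. Put
$$\tilde m_k=\chi_k\rho_j\tau_km_k/N_i^2.$$
By (3.5), $\mathbb E[\tilde m_k\mid\mathcal F_{i-2}]=0$. When $\chi_k=1$, Lemma 2.4 applied in $\mathcal H_k$ gives $\|\Delta_{k^\circ}\|_\infty^2\le N_i^2/(\rho_j\varepsilon_k)$. Hence
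$$\mathbb E[\tilde m_k^2]\le C\rho_j\varepsilon_k\gamma_k^2\le C\bar\kappa_i\gamma_k^2,\qquad\mathbb E\Big[\Big(\sum_{k\in B_i}|\tilde m_k|\Big)^2\Big]\le C\bar\kappa_i\Gamma_i^2.$$

The block sums $\sum_{k\in B_i}\tilde m_k$ with $i$ even are thus the increments of an $L^2$-bounded martingale, and so are those with $i$ odd. Moreover $\sum_{k\in B_i}|\tilde m_k|\to0$ almost surely. So the series $\sum_k\tilde m_k$ converges almost surely. As $(N_i)$ is nondecreasing, summation by parts gives
$$\Big|\sum_{k=n_j}^{n-1}\chi_k\rho_j\tau_km_k\Big|\le M_n^2\sup_{l'\ge l\ge n_j}\Big|\sum_{k=l}^{l'}\tilde m_k\Big|.$$
Together with (3.8) and (3.11), this provides random numbers $\eta_j\to0$ such that
$$\rho_j\|\Delta_n\|_{n-1}^2\le\eta_j^2M_n^2, \tag{3.12}$$
provided $\chi_k=1$ for $n_j\le k<n$.

Once $\eta_j\le1$, this proviso holds throughout the epoch, by induction on $n$. Indeed $\chi_k=1$ trivially if $k^\circ=n_j$. Otherwise (3.12) at the earlier index $k^\circ=k_{i-1}$ gives $\rho_j\|\Delta_{k^\circ}\|_{k^\circ}^2\le N_i^2$.

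By Lemma 2.4, (3.10) and the lower bound on $\rho_j$, almost surely for all large $j$,
$$\|\Delta_n\|_\pi+\|\Delta_n\|_n\le C\eta_jM_n\qquad(n_j\le n\le n_{j+1}). \tag{3.13}$$

*Step 5: conclusion.* Fix a sample path on which (3.13) holds and $\eta_j\to0$. Take $f\in\bigcup_k\mathcal H_k$ and put $\delta=\|f-u^*\|_\pi$. For large $j$, put $E_j=\|u_{n_j}-f\|_{n_j}$. The first bound of (3.2), with (3.13), gives
$$E_{j+1}\le E_j+C\delta\theta^{j/2}+C\eta_jM_{n_{j+1}}.$$
Summing, and using $j\theta^{-j/2}\to0$, we get $\theta^{-j/2}E_j\le C\delta+o(M_{n_j})$. The second bound of (3.2), with (3.13), then gives
$$\|u_{n_{j+1}}-u^*\|_\pi\le C\delta+o(M_{n_{j+1}}).$$
The last assertion of Lemma 3.2, with (3.13) again, extends this to all indices:
$$\|u_n-u^*\|_\pi\le C\delta+o(M_n). \tag{3.14}$$

If $(M_n)$ were unbounded, (3.14) would fail at large record times, where $\|u_n-u^*\|_\pi=M_n-1-Y_{i_0}$. So $(M_n)$ is bounded, and $\limsup_n\|u_n-u^*\|_\pi\le C\delta$. The constant does not depend on $f$, and (ii) allows $\delta$ to be arbitrarily small. □

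**Corollary 3.4.** *Let $S=\mathbb R^D$ and let $H$ be a contraction of $L^2(\pi)$. Suppose that Assumption 2.1 holds with $\beta(\ell)=O(\ell^{-r})$. Use the Matérn kernels (2.1), $\gamma_k=k^{-a}$ and $\varepsilon_k=k^{-b}$, where $b\ge0$ and either $a+b<1$ or $(a,b)=(1,0)$. Then $\|u_k-u^*\|_\pi\to0$ almost surely in each of the following cases:*

*(a) $\pi$ is arbitrary and $2a>1+\frac1{r+1}$;*

*(b) $\pi$ has a bounded density and $2a+b>1+\frac1{r+1}$.*

*The same holds for the Gaussian $\varphi(x)=e^{-|x|^2/2}$ with $\varepsilon_k=2^{-b\lfloor\log_2k\rfloor}$.*

**Proof:** Condition (ii) follows from Remark 2.3. The arguments given there for density and for $G_k\preceq G_{k+1}$ also apply to the Gaussian.

For (iii), take $n_j=2^j$ and $\theta=2^{1-a-b}$ if $a+b<1$. In the Matérn case, (2.2) gives $\Lambda=2^{2\nu b/D}$. In the Gaussian case the kernel is constant on each epoch. If $(a,b)=(1,0)$, take $n_j=2^{2^j}$, $\theta=2$ and $\Lambda=1$.

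For (iv), put $b'=0$ in case (a) and $b'=b$ in case (b), so that $\kappa_k=O(k^{-b'})$. Choose $c$ with
$$\frac1{r+1}<c<2a+b'-1.$$
Then $c<a$, because $a+b'\le1$. Let the block starting at $k_i$ have length $\lceil k_i^c\rceil$. We get $\Gamma_{i-1}+\Gamma_i=O(k_i^{c-a})\to0$. The two series in (iv) are bounded by multiples of $\sum_kk^{c-2a-b'}$ and $\sum_kk^{-c(r+1)}$, and both converge. □

**Remark 3.5** (Comparison of stepsize conditions). [Barty et al., 2005] require
$$\sum_k\gamma_k\varepsilon_k=\infty,\qquad\sum_k\gamma_k^2\varepsilon_k<\infty,\qquad\sum_kb_1\gamma_k\varepsilon_k^2<\infty.$$
For powers and $b_1>0$, this means $a+b\le1$, $2a+b>1$ and $a+2b>1$. With a bounded density and independent or geometrically mixing data, Corollary 3.4 applies with every $r$, and only $a+b<1<2a+b$ remains. Their third condition disappears together with the bias hypothesis.

Theorem 3.3 does not formally contain their theorems. Once the bias hypothesis is granted, these also allow kernels that are not positive definite, as well as the line $a+b=1$.

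## 4. Applications

### 4.1. Infinite horizon problem

Let $X_{t+1}=\varrho X_t+\eta_t$ be a stationary Gaussian autoregression with $0<|\varrho|<1$, and let $g(x)=x^2$. [Barty et al., 2005] run their algorithm along one trajectory of this chain. That experiment lies outside their theorem, since the draws are dependent and the cost is unbounded. The chain is not uniformly ergodic either, so [Berthier et al., 2022] does not apply.

Here $\pi$ has a bounded density, $g\in L^2(\pi)$, and $\beta(\ell)$ decays geometrically [Mokkadem, 1988]. With either kernel family of Corollary 3.4, we obtain $\|J_k-J^*\|_\pi\to0$ almost surely whenever $a+b<1<2a+b$. By conditioning, this holds from Lebesgue almost every initial state.

### 4.2. Option pricing

Let $(X_t)_{0\le t\le T}$ be any Markov price process in $\mathbb R^{D-1}$ with $X_0=x_0$. Let $\psi\ge0$ be a payoff with $\mathbb E[\psi(X_t)^2]<\infty$ for all $t$, and let $\alpha<1$ be the discount factor.

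Take $(t,X_t)$ as the state, and restart at $(0,x_0)$ after time $T$. The law $\pi$ of $(t,X_t)$, with $t$ uniform on $\{0,\dots,T\}$, is invariant. Put
$$h\big((t,x),(t',y),z\big)=\alpha\max(\psi(y),z)\,\mathbf 1_{t<T}.$$
As in [Tsitsiklis and Van Roy, 1999], Jensen's inequality shows that $H$ is an $\alpha$-contraction. Its fixed point is the continuation value of the Bermudan option.

Use independent draws and either kernel family of Corollary 3.4, with $a>1/2$ and $a+b<1$. Then $u_k\to u^*$ in $L^2(\pi)$ almost surely. Since $\pi$ has an atom at $(0,x_0)$, the computed price itself converges:
$$\max\big(\psi(x_0),u_k(0,x_0)\big)\longrightarrow\sup_{\tau\le T}\mathbb E[\alpha^\tau\psi(X_\tau)]\quad\text{almost surely},$$
where the supremum is over stopping times. Discontinuous payoffs and degenerate dynamics are allowed.

## 5. Conclusion

Kernel temporal difference learning is strongly universally consistent along a polynomially mixing trajectory, without regularization, projection or averaging. For Matérn kernels and power schedules, the admissible exponents are determined exactly. The mixing rate bounds the stepsize exponent from below, and the bandwidth may shrink at most polynomially in the accumulated step $\sum_{l\le k}\gamma_l\varepsilon_l$.

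The results are asymptotic and give no rate. They also leave open the case of Gaussian kernels whose bandwidth decreases at every step, and the line $a+b=1$ when the cost is bounded.

## References

[Aronszajn, 1950] Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404.

[Barty et al., 2005] Barty, K., Roy, J.-S., and Strugarek, C. (2005). Temporal difference learning with kernels for pricing American-style option. Preprint, May 12, 2005.

[Berbee, 1979] Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112, Amsterdam.

[Berthier et al., 2022] Berthier, E., Kobeissi, Z., and Bach, F. (2022). A non-asymptotic analysis of non-parametric temporal-difference learning. *NeurIPS*. arXiv:2205.11831.

[Brézis, 1973] Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

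[Combettes and Vũ, 2013] Combettes, P. L. and Vũ, B. C. (2013). Variable metric quasi-Fejér monotonicity. *Nonlinear Analysis*, 78:17–31.

[Duan and Wainwright, 2022] Duan, Y. and Wainwright, M. J. (2022). Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899.

[Gorbunov et al., 2022] Gorbunov, E., Loizou, N., and Gidel, G. (2022). Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. *AISTATS*.

[Györfi and Walk, 1997] Györfi, L. and Walk, H. (1997). On the strong universal consistency of a recursive regression estimate by Pál Révész. *Statist. Probab. Lett.*, 31:177–183.

[Koppel et al., 2021] Koppel, A., Warnell, G., Stump, E., Stone, P., and Ribeiro, A. (2021). Policy evaluation in continuous MDPs with efficient kernelized gradient temporal difference. *IEEE Trans. Automat. Control*, 66(4).

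[Lei et al., 2018] Lei, Y., Shi, L., and Guo, Z.-C. (2018). Convergence of unregularized online learning algorithms. *J. Mach. Learn. Res.*, 18. arXiv:1708.02939.

[Mokkadem, 1988] Mokkadem, A. (1988). Mixing properties of ARMA processes. *Stochastic Process. Appl.*, 29:309–315.

[Nguyen et al., 2026] Nguyen, H. H., Nguyen, Q. D. T., Nguyen, D. A., and Maguluri, S. T. (2026). Almost sure convergence of stochastic approximation: An interplay of noise and step size. arXiv:2602.10580.

[Révész, 1973] Révész, P. (1973). Robbins–Monro procedure in a Hilbert space and its application in the theory of learning processes I. *Studia Sci. Math. Hungar.*, 8:391–398.

[Rio, 2017] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

[Sutton, 1988] Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, 3:9–44.

[Tsitsiklis and Van Roy, 1997] Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42(5):674–690.

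[Tsitsiklis and Van Roy, 1999] Tsitsiklis, J. N. and Van Roy, B. (1999). Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Trans. Automat. Control*, 44(10):1840–1851.

[Wang, 2026] Wang, S. (2026). Q-learning with stable infinite-dimensional linear function approximation. arXiv:2608.22636.
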